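# Approximate stationary points of minimax problems in Hilbert spaces: a compactness criterion and a sharp residual bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the nonconvex-nonconcave problem $\min_x\max_y f(x)+\phi(x,y)-g(y)$ in Hilbert spaces has approximate stationary points. Let $f$ and $g$ be proper, l.s.c. and convex, with bounded domains. We prove that such points exist, at every accuracy and for every $\phi$ with Lipschitz gradient, if and only if $f$ or $g$ has compact sublevel sets. The main step is a smooth function on a product of two infinite-dimensional spaces that equals $\frac12\|x\|^2-\frac12\|y\|^2$ outside the unit ball, has bounded Hessian, and has gradient bounded away from zero.

On infinite-dimensional unit balls we compute the worst-case least residual exactly. If $\phi-\frac12\langle Sy,y\rangle$ is concave in $y$, where $S\succeq0$, and the Lipschitz constant of $\nabla\phi$ is unrestricted, this residual is the essential norm of $S$. On Euclidean unit balls, the same construction gives a sharp complexity threshold for couplings that are $\gamma$-weakly concave in $y$. Every accuracy $\varepsilon>\gamma$ has dimension-free complexity. Every $\varepsilon<\gamma$ requires a number of queries exponential in the dimension, for a Lipschitz constant depending only on $\varepsilon$ and $\gamma$.

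## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=f(x)+\phi(x,y)-g(y).\tag{1.1}$$
Here $f$ and $g$ are proper, l.s.c. and convex. The coupling $\phi$ has a Lipschitz gradient, so it is weakly convex in $x$ and weakly concave in $y$. The first-order condition for (1.1) is an inclusion $0\in Pu$ for $u=(x,y)$, recalled in Section 2. Primal-dual methods try to drive the residual $\operatorname{dist}(0,Pu)$ to zero.

The bilinear case is covered by the method of Chambolle and Pock [1], and general monotone inclusions by the warped resolvents of [2]. Extensions to nonconvex couplings rely on local growth conditions [3] or on a weak Minty condition [4]. Zhang, Wang and Zhang [5] propose nonlinear and asymmetric preconditioners, with the aim of treating (1.1) in Hilbert spaces under weak convexity and weak concavity. Their analysis assumes that a stationary point exists.

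For minimization, no such assumption is needed to make the residual small. By Ekeland's principle [6], a smooth function that is bounded below has approximate stationary points in any Hilbert space. For nonconvex-concave problems with a bounded dual domain, such points can be computed at a dimension-free cost [7]. Beyond these cases, the classical existence theorems use compactness. The saddle point theorem of Rabinowitz [8] needs one finite-dimensional factor, and the theorem of Benci and Rabinowitz [9] needs a nonlinear term with compact gradient.

For general vector fields, compactness is known to be necessary. Benyamini and Sternfeld [10] and Lin and Sternfeld [11] construct Lipschitz self-maps of noncompact convex sets without approximate fixed points. These examples do not decide the minimax question, because the operator of (1.1) must come from a single function. The same obstacle arises in complexity theory. Exponential query bounds for fixed points go back to [12]. For minimax problems they were first obtained with joint constraints [13]. With product constraints, PPAD-hardness [14] and an exponential query bound [15] are recent, and the bound of [15] concerns accuracies that vanish as the dimension grows.

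This leads to the question that we answer. For which $f$ and $g$ can the residual of (1.1) always be made small, and how small can it be made otherwise?

**Contributions.** Our results are the following.

- If both spaces are infinite-dimensional, the saddle point of $\frac12\|x\|^2-\frac12\|y\|^2$ can be removed by a perturbation with bounded support and bounded derivatives, so that the gradient stays bounded away from zero (Theorem 3.1).
- If $f$ and $g$ have bounded domains, the residual has infimum zero for every $\phi$ with Lipschitz gradient exactly when $f$ or $g$ has compact sublevel sets (Theorem 5.1). This is a minimax counterpart of the Lin–Sternfeld theorem.
- On infinite-dimensional unit balls, let $S\succeq0$ bound the nonconcavity in $y$, and leave the Lipschitz constant of $\nabla\phi$ unrestricted. The worst-case least residual is then exactly $\|S\|_{\rm ess}$, even when $x$ and $y$ interact bilinearly (Theorem 5.2).
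- On Euclidean unit balls with $S=\gamma I$, the accuracy $\varepsilon=\gamma$ separates dimension-free from exponential query complexity (Theorem 5.3). The lower bound uses a Lipschitz constant that depends on $\varepsilon$ and $\gamma$ but not on the dimension.

**Organization.** Section 2 fixes notation. Section 3 constructs the coupling without approximate stationary points. Section 4 gives a preconditioned primal-dual iteration, which supplies the existence statements. Section 5 contains the compactness criterion and the sharp bounds. Section 6 relates them to earlier results, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 The operators

Products of Hilbert spaces carry the Hilbert norm, and compactness refers to the norm topology. For a bounded self-adjoint $S\succeq0$, the essential norm $\|S\|_{\rm ess}$ is the distance from $S$ to the compact operators. Equivalently, it is the infimum of those $\gamma>0$ for which the spectral projection of $S$ on $(\gamma,\infty)$ has finite rank.

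A $C^\infty$ map is *tame* if it is bounded and each of its derivatives is bounded. We fix a $C^\infty$ function $\sigma:\mathbb R\to[0,1]$ with
$$\sigma=0\text{ on }(-\infty,0],\qquad \sigma'>0\text{ on }(0,1),\qquad \sigma(t)+\sigma(1-t)=1 .$$
We write $Q(x,y)=\frac12\|x\|^2-\frac12\|y\|^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 The reformulation of (1.1)

**Assumption 2.1.** The functions $f$ and $g$ are proper, l.s.c. and convex, and their domains are bounded. The function $\phi:\mathcal X\times\mathcal Y\to\mathbb R$ has a Lipschitz gradient.

For $u=(x,y)$, put
$$Bu=(\nabla_x\phi(u),-\nabla_y\phi(u)),\qquad Pu=\partial f(x)\times\partial g(y)+Bu,\qquad \operatorname{res}(u)=\operatorname{dist}(0,Pu),$$
with $\operatorname{dist}(0,\emptyset)=\infty$. A point is *$\varepsilon$-stationary* if $\operatorname{res}(u)\le\varepsilon$. Problem (1.1) is *approximately solvable* if $\inf_u\operatorname{res}(u)=0$.

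If $f$ is the indicator of the closed unit ball, then $\partial f(x)=\{0\}$ for $\|x\|<1$ and $\partial f(x)=\{\mu x:\mu\ge0\}$ for $\|x\|=1$.

## 3 The proposed coupling

We first build a vector field without approximate zeros around a long curve. This field is not a gradient. We then produce its nongradient part from a periodic family of games in two further variables.

We treat two settings together.

- **(I)** $\mathcal H=\ell_2$, $T=\infty$, and $v_*,v_{-1},v_0,v_1,\dots$ is the coordinate basis.
- **(II)** $\mathcal H=\mathbb R^d$, $T\ge1$ is an integer, and $v_*,v_{-1},\dots,v_{T+3}$ are unit vectors with
$$v_j\perp v_*,\qquad v_i\perp v_j\ \text{ if }0<|i-j|<8,\qquad |\langle v_i,v_j\rangle|\le\tfrac1{10}\ \text{ if }i\ne j.\tag{3.1}$$

Setting (II) is needed only for Theorem 5.3. All bounds in this section, including those on derivatives of each fixed order, are independent of $d$, $T$ and the vectors.

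### 3.1 The curve and its tube

Let $\omega(t)=\cos(\frac\pi2\sigma(|t|/2))$. For real $t\in[-3,T+2]$ define
$$\Gamma(t)=\Big(\int_0^t\sigma(3-s)\,ds\Big)v_*+\sigma(t)\sum_j\omega(t-j)v_j .$$

**Lemma 3.1.** *The curve $\Gamma$ is tame, $\Gamma(t)=tv_*$ for $t\le0$, and $\|\Gamma(t)\|$ is nondecreasing for $t\ge0$. There is an absolute $\rho\in(0,\frac15]$ with the following property. Every point of*
$$U=\{w:\operatorname{dist}(w,\Gamma([-2,T+1]))<\rho\}$$
*satisfies $\|w\|<4$ and has a unique nearest point $\Gamma(\lambda(w))$ on the curve. The derivatives of $\lambda$ of each positive order are bounded on $U$. With $n=w-\Gamma(\lambda)$, we have $n\perp\Gamma'(\lambda)$ and $\nabla\|n\|^2=2n$. The vector $\nabla\lambda$ is a positive multiple of $\Gamma'(\lambda)$, and $\|\nabla\lambda\|\ge c$.*

### 3.2 The vector field

On $U$ set
$$\nu=\frac{6\|n\|^2}{\rho^2},\qquad \chi(\lambda)=\sigma(\lambda+2)\,\sigma(T+1-\lambda),\qquad k(\nu)=-\int_\nu^\infty\sigma(4-s)\,ds,$$
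$$s_1=\chi\,\sigma(2-\nu),\qquad s_2=\chi\,\sigma(\nu-2)\,\sigma(5-\nu),\qquad m=s_2-s_1 .$$
The second factor of $\chi$ is $1$ when $T=\infty$. The functions $\chi k$, $s_1$ and $s_2$ vanish unless $w$ is within $\sqrt{5/6}\,\rho$ of $\Gamma([-2,T+1])$. They therefore extend by zero to tame functions on $\mathcal H$. Products containing them are also extended by zero. Note that $s_1s_2=0$.

Define
$$F(w)=\tfrac12\|w\|^2+\chi(\lambda)k(\nu),\qquad V_a(w)=\nabla F(w)+a\,m(w)\nabla\lambda(w).$$
Fix an absolute $a_0$ with $a_0\|\nabla\lambda\|\ge5$ on $U$. Let $Z=\{w\in U:\lambda(w)>T\}$ be the far end of the tube. In setting (I), $Z$ is empty.

**Lemma 3.2.** *Let $c_0=\rho/3$.*

*(i) $\|V_a(w)\|\ge c_0$ for all $a\ge a_0$ and $w\notin Z$.*

*(ii) There are a tame map $\alpha:\mathcal H\to\mathcal H$ and an absolute $c_1>0$ such that $\|w-\alpha(w)\|\ge c_1$ for $w\notin Z$. In setting (I), each $\alpha(w)$ has at most five nonzero coordinates.*

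The field $V_a$ is a smooth version of the tube construction of Hirsch, Papadimitriou and Vavasis [12]. We need (i) for all $a\ge a_0$, because the coupling below controls $a$ only from one side.

### 3.3 The periodic coupling

In setting (II), let $\beta$ be the identity of $\mathcal H$. In setting (I), let $\theta=c_1/20$ and let $\beta$ be the smooth thresholding map
$$(\beta v)_i=\int_0^{v_i}\sigma(|s|/\theta-1)\,ds .$$
In both cases $\beta(0)=0$, $\beta$ is $1$-Lipschitz, and its derivatives are bounded. Thresholding is needed only for Lemma 3.4(iii). For $\xi,y\in\mathcal H$ put
$$G_1=\frac{16}{c_1^2}\|y-\alpha(\beta\xi)\|^2,\qquad G_2=\frac{16}{c_1^2}\|\xi-\beta y\|^2 .$$

**Lemma 3.3.** *If $\beta\xi\notin Z$, then $G_1+G_2\ge1$.*

For $\tau\in[0,3]$ define
$$\Theta(\tau,\xi,y)=-[\sigma(\tau)-\sigma(\tau-1)]G_1+[\sigma(\tau-1)-\sigma(\tau-2)]G_2+\frac\tau3-\sigma(\tau-1).$$
Its $3$-periodic extension in $\tau$ is $C^\infty$, and on $[0,3]$
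$$\partial_\tau\Theta=\tfrac13-\sigma'(\tau)G_1+\sigma'(\tau-1)(G_1+G_2-1)-\sigma'(\tau-2)G_2.\tag{3.2}$$

On $(0,1)$, stationarity in $y$ forces $G_1=0$. On $(2,3)$, stationarity in $\xi$ forces $G_2=0$. On $[1,2]$, Lemma 3.3 applies. So in setting (I), although $\Theta$ is periodic, $\partial_\tau\Theta$ is positive wherever $(\xi,y)$ is stationary. This derivative will provide the coefficient $a$.

Fix an absolute $D\ge\max\{1,\sup\|\alpha\|\}$. Let $E_r$ be the radial function with $E_r(0)=0$ and $\nabla E_r(v)=\sigma(\|v\|-r)v$. Put $\zeta=\sigma(D+3-\|\xi\|)\,\sigma(D+3-\|y\|)$. With the primal variable $x=(w,\xi)$, define
$$\phi_0(x,y)=F(w)+E_{D+1}(\xi)-E_D(y)+H(w,\xi,y),\tag{3.3}$$
$$H=\frac{6a_0}{N}\,\zeta\,\big[s_2\,\Theta(N\lambda,\xi,y)+s_1\,\Theta(-N\lambda,\xi,y)\big].$$
Let $B_0=(\nabla_x\phi_0,-\nabla_y\phi_0)$.

**Lemma 3.4.** *There are absolute constants $N,\varepsilon_0,C_0>0$ such that the following hold.*

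*(i) $\phi_0-Q$ is tame.*

*(ii) $\|\nabla\phi_0(w,\xi,y)\|\ge\varepsilon_0$ whenever $w\notin Z$ and $\beta\xi\notin Z$.*

*(iii) In setting (I), for every $u$ there is a set $J$ of at most $C_0$ coordinates such that, for $i\notin J$, $(B_0u)_i=\kappa_iu_i$ with $0\le\kappa_i\le C_0$.*

A final cutoff gives the first main result.

**Theorem 3.1.** *There are absolute constants $0<c_*\le1\le C_*$ with the following property. If $\mathcal X$ and $\mathcal Y$ are infinite-dimensional, there is a tame function $\psi$ on $\mathcal X\times\mathcal Y$, supported in the closed unit ball, such that $\|\nabla\psi\|\le C_*$, $\|\nabla^2\psi\|\le C_*$ and*
$$\|\nabla(Q+\psi)(u)\|\ge c_*\qquad\text{for all }u .$$

**Remark 3.1.** For every $\eta>0$, the perturbation $\eta^2\psi(\cdot/\eta)$ also removes the saddle point, with lower bound $c_*\eta$. Its support and its gradient are arbitrarily small, and its Hessian is still bounded by $C_*$.

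## 4 A preconditioned primal-dual method

We now turn to existence. The relevant condition is that nonconcavity is confined to finitely many dual directions.

**Assumption 4.1.** There are $L>0$ and a finite-rank orthogonal projection $\Pi$ on $\mathcal Y$ such that $\phi(\cdot,y)+\frac L2\|\cdot\|^2$ is convex for every $y$, and $\phi(x,\cdot)-\frac L2\|\Pi\cdot\|^2$ is strongly concave, uniformly in $x$.

Take the preconditioner $M=2L\operatorname{diag}(I,\Pi)$. The operator $M+P$ is maximally monotone and strongly monotone. Its inverse is therefore single-valued, everywhere defined and Lipschitz [16].

> **Algorithm 1** (Preconditioned primal-dual with reversed dual correction)
>
> **Input:** $u_0=(x_0,y_0)\in\mathcal X\times\operatorname{ran}\Pi$.
>
> For $k=0,1,\dots$
>
> 1. $r_k=(\tilde x_k,\tilde y_k)=(M+P)^{-1}Mu_k$.
> 2. $x_{k+1}=\tilde x_k$ and $y_{k+1}=2y_k-\Pi\tilde y_k$.

Step 1 is a warped resolvent step, as in [2, 5]. Step 2 moves the dual variable away from its prediction. This makes the saddle envelope of $\Phi$ (see [17]) decrease along the iteration.

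**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, for every $x_0$ there is $y_0\in\operatorname{ran}\Pi$ such that Algorithm 1 satisfies $\sum_k\operatorname{res}(r_k)^2<\infty$. In particular, (1.1) is approximately solvable.*

**Remark 4.1.** This is a discrete form of the argument behind the saddle point theorem [8]. The point $y_0$ comes from Brouwer's theorem, so for $\Pi\ne0$ we use Theorem 4.1 only as an existence result.

## 5 Solvability

### 5.1 The compactness criterion

**Theorem 5.1.** *Let $f$ and $g$ be proper, l.s.c. and convex, with bounded domains. The following are equivalent.*

*(i) Problem (1.1) is approximately solvable for every $\phi$ with Lipschitz gradient.*

*(ii) All sublevel sets of $f$ are compact, or all sublevel sets of $g$ are compact.*

*If (ii) fails, the counterexample can be chosen $C^\infty$, with bounded derivatives of each order at least two.*

In particular, let $X$ and $Y$ be nonempty, bounded, closed and convex. Every such smooth game on $X\times Y$ is approximately solvable if and only if $X$ or $Y$ is compact.

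### 5.2 The least residual

Let $\mathcal X$ and $\mathcal Y$ be infinite-dimensional, and let $f$ and $g$ be the indicators of the closed unit balls. For a bounded self-adjoint $S\succeq0$ on $\mathcal Y$, let $\mathcal F(S)$ be the set of couplings with Lipschitz gradient for which $\phi(x,\cdot)-\frac12\langle S\cdot,\cdot\rangle$ is concave for every $x$. No bound is placed on the Lipschitz constant.

**Theorem 5.2.** *In this setting the following hold.*

*(i) We have*
$$\sup_{\phi\in\mathcal F(S)}\ \inf_u\ \operatorname{res}(u)=\|S\|_{\rm ess}.$$
*The supremum is unchanged if $\phi$ is restricted to the form*
$$\phi(x,y)=\phi_1(x)+\langle Kx,y\rangle+\tfrac12\langle S_0y,y\rangle,\tag{5.1}$$
*with $\phi_1\in C^\infty$ and bounded linear operators $K$ and $S_0\preceq S$.*

*(ii) Let $S'\succeq0$ be bounded and self-adjoint on $\mathcal X$. Restrict $\mathcal F(S)$ to couplings for which $\phi(\cdot,y)+\frac12\langle S'\cdot,\cdot\rangle$ is convex for every $y$. Then the supremum lies between $c\bar\gamma$ and $\bar\gamma$, where $\bar\gamma=\min\{\|S'\|_{\rm ess},\|S\|_{\rm ess}\}$.*

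For $S=\gamma I$, the upper bound comes from subtracting $\frac\gamma2\|y\|^2$, which makes the problem concave in $y$. Part (i) says that no method, with any preconditioner, can guarantee a smaller residual on this class.

### 5.3 The threshold in finite dimension

In finite dimension stationary points exist, and the obstruction becomes a matter of cost. Let $f$ and $g$ be the indicators of Euclidean unit balls. For $0<\gamma\le L$, let $\mathcal G(\gamma,L)$ consist of the couplings with $L$-Lipschitz gradient such that $\|\nabla\phi(0)\|\le L$ and $\phi(x,\cdot)-\frac\gamma2\|\cdot\|^2$ is concave for every $x$.

**Theorem 5.3.**

*(i) If $\varepsilon>\gamma$, then for every $\phi\in\mathcal G(\gamma,L)$ an $\varepsilon$-stationary point can be found with a number of gradient evaluations that is polynomial in $1+L/(\varepsilon-\gamma)$ and independent of the dimensions.*

*(ii) There are absolute constants $c,d_0>0$ such that, for every $0<\varepsilon<\gamma$, there is $L=L(\varepsilon,\gamma)$ with the following property. Let $d\ge d_0$, $\mathcal X=\mathbb R^{4d}$ and $\mathcal Y=\mathbb R^d$. Suppose that a randomized algorithm returns an $\varepsilon$-stationary point with probability at least $\frac23$ for every $\phi\in\mathcal G(\gamma,L)$ of the form (5.1). Then it makes at least $e^{cd}$ queries in the worst case, even if a query returns the value and all derivatives of $\phi$ at a point.*

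Part (i) is a standard consequence of regularization (compare [7]). We include it to show that (ii) is sharp.

## 6 Connections to existing results

**Preconditioned methods.** The counterexamples of Theorem 5.1 satisfy the smoothness and weak convexity assumptions of [5]. Those assumptions therefore do not give even approximate solvability.

The separating halfspace of [5] is derived using cocoercivity of $B$, which is a further restriction. For example, take $\phi=xy$ and $f=g=0$. The correction step of [5] then has the form $u_{k+1}=u_k-t_kBu_k$. Hence $\|u_{k+1}\|\ge\|u_k\|$, although the only stationary point is $0$. Our proofs do not use the convergence theorems of [5].

**Critical point theory.** The function $Q+\psi$ is bounded below on $\mathcal X\times\{0\}$ and tends to $-\infty$ at infinity on $\{0\}\times\mathcal Y$. It has no Palais–Smale sequence, so it satisfies the Palais–Smale condition, and yet it has no critical point. Thus the finite-dimensionality hypothesis of the saddle point theorem [8] cannot be replaced by bounds on derivatives. Azagra and Cepedello Boiso [18] remove exact critical points by uniform approximation. Theorem 3.1 also removes approximate ones, which Ekeland's principle rules out for a function bounded below.

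**Lower bounds.** We owe to Bernasconi and Castiglioni [14], and to the subsequent paper [15], the idea of using an unsolved inner fixed-point problem to drive an outer one. Their construction uses many replicas and a circuit, and its constants grow with the dimension. The periodic coupling (3.2) has absolute constants, which allows the passage to infinite dimension. The paper [15] leaves constant accuracy open on cubes. Theorem 5.3 concerns Euclidean balls instead, and identifies the exact constant for weakly concave couplings. Results for small dual domains under a different notion of stationarity appear in [19].

## 7 Conclusions

For bounded domains, every smooth problem (1.1) is approximately solvable exactly when $f$ or $g$ has compact sublevel sets. On infinite-dimensional unit balls, with unrestricted primal nonconvexity, the worst-case least residual is the essential norm of the dual nonconcavity bound. On Euclidean unit balls, the weak concavity modulus is the threshold between dimension-free and exponential complexity, in the sense of Theorem 5.3.

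When both weak convexity moduli are prescribed, Theorem 5.2(ii) determines the least residual only up to an absolute factor. Its exact value remains open.

## Appendices

**Proof of Lemma 3.1.** The function $\omega$ is smooth and even, and it vanishes outside $(-2,2)$. It satisfies $\omega'<0$ on $(0,2)$ and $\omega(t)^2+\omega(t-2)^2=1$ on $[0,2]$. At most four consecutive indices $j$ contribute to $\Gamma(t)$, so $\Gamma$ is tame.

Write $\varsigma(t)=\int_0^t\sigma(3-s)\,ds$. This function is nondecreasing, equals $t$ for $t\le2$, and is at most $3$. We have $\|\Gamma\|^2=\varsigma^2+2\sigma^2\le11$. This proves the first claims, and also $\|w\|<4$ on $U$. Moreover,
$$\langle\Gamma(t),v_j\rangle=\omega(t-j)\ge\omega(1)=1/\sqrt2\qquad\text{if }t\ge1,\ |t-j|\le\tfrac12.\tag{A.1}$$

We claim that, for an absolute $c_\Gamma>0$ and all $t<t'$,
$$\|\Gamma(t)-\Gamma(t')\|\ge c_\Gamma\min\{1,t'-t\}.\tag{A.2}$$

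- If $t<1$, then $\varsigma(t')-\varsigma(t)\ge\min\{1,t'-t\}$.
- If $t\ge1$ and $t'-t\ge3$, take $j$ as in (A.1). By (3.1), $\langle\Gamma(t'),v_j\rangle\le\frac4{10}$.
- If $t\ge1$ and $t'-t<3$, all vectors involved are orthonormal. Choose $j$ with $t-j\in[\frac12,\frac32)$. Since $\omega'\le-c$ on $[\frac12,\frac74]$, we get $\omega(t-j)-\omega(t'-j)\ge c\min\{\frac14,t'-t\}$.

This proves (A.2), and hence $\|\Gamma'\|\ge c_\Gamma$.

Let $\|w-\Gamma(t_0)\|<\rho$ with $t_0\in[-2,T+1]$, and assume $2\rho<c_\Gamma$. By (A.2), every $t$ with $\|w-\Gamma(t)\|<\rho$ satisfies $|t-t_0|<2\rho/c_\Gamma$. On this interval $\|w-\Gamma(t)\|\le C\rho$. For a small absolute $\rho$, the second derivative of $\frac12\|w-\Gamma(t)\|^2$ is therefore at least $c_\Gamma^2/2$ there. So the minimizer $\lambda(w)$ is unique and interior, and $n\perp\Gamma'(\lambda)$. The implicit function theorem gives
$$\nabla\lambda=\frac{\Gamma'(\lambda)}{\|\Gamma'(\lambda)\|^2-\langle n,\Gamma''(\lambda)\rangle},$$
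where the denominator lies in $[c_\Gamma^2/2,C]$. Repeated differentiation bounds the higher derivatives. Finally, $\nabla\|n\|^2=2n-2\langle n,\Gamma'\rangle\nabla\lambda=2n$. ∎

**Proof of Lemma 3.2.** (i) Outside $U$ we have $V_a(w)=w$, and $\|w\|\ge\rho$ because $\Gamma(0)=0$.

Let $w\in U\setminus Z$, and let $\mathbf t$ be the unit tangent of $\Gamma$ at $\lambda$. Then
$$V_a=w+\frac{12\chi k'}{\rho^2}\,n+(\chi'k+am)\nabla\lambda,\qquad k\le0\le k'.\tag{A.3}$$
Also $\|w\|\ge\|n\|$, and $\|n\|\ge\rho/\sqrt6\ge c_0$ when $\nu\ge1$.

*Case 1: $\nu\le1$.* Here $m=-\chi$, so
$$\langle V_a,\mathbf t\rangle=\langle w,\mathbf t\rangle+(\chi'k-a\chi)\|\nabla\lambda\|.$$
If $\lambda\ge-1$, then $\chi=1$ and $\chi'=0$, and this is at most $4-5=-1$. If $\lambda<-1$, then $\langle w,\mathbf t\rangle=\lambda<-1$. The second term is then nonpositive because $\chi'\ge0$.

*Case 2: $\nu\ge1$ and $\lambda\le0$.* Here $w=\lambda v_*+n$ with $n\perp v_*$. Hence $\langle V_a,n\rangle\ge\|n\|^2$.

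*Case 3: $\nu\ge1$ and $0\le\lambda\le T$.* Here $\chi=1$ and $\chi'=0$. Since $\|\Gamma\|$ is nondecreasing, $\langle w,\mathbf t\rangle=\langle\Gamma(\lambda),\mathbf t\rangle\ge0$.

- If $\nu\le3$, then $k'=1$ and $\langle V_a,n/\|n\|\rangle\ge12/(\sqrt6\rho)-4\ge1$.
- If $3\le\nu\le4$, then $m=1$ and $\langle V_a,\mathbf t\rangle\ge5$.
- If $\nu\ge4$, then $V_a=w+am\nabla\lambda$ with $m\ge0$. The two terms have nonnegative inner product, so $\|V_a\|\ge\|w\|\ge c_0$.

(ii) Let $\varkappa=1+12\chi k'/\rho^2\in[1,C]$, with $\varkappa=1$ outside $U$. Put $\alpha(w)=w-V_{a_0}(w)/\varkappa$. By (A.3),
$$\varkappa\,\alpha=(\varkappa-1)\Gamma(\lambda)-(\chi'k+a_0m)\nabla\lambda .$$
Thus $\alpha$ is tame and vanishes outside $U$. Each of its values lies in the span of $v_*$ and at most four $v_j$. The lower bound follows from (i). ∎

**Proof of Lemma 3.3.** Let $p=\alpha(\beta\xi)$ and $\delta=\max\{\|y-p\|,\|\xi-\beta y\|\}$. In setting (I), $\beta$ moves each nonzero coordinate by at most $2\theta$. Hence $\|\beta p-p\|\le2\sqrt5\,\theta\le c_1/4$. This bound is trivial in setting (II). Since $\beta$ is $1$-Lipschitz,
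$$\|\xi-p\|\le2\delta+\frac{c_1}4,\qquad c_1\le\|\beta\xi-p\|\le\|\xi-p\|+\frac{c_1}4\le2\delta+\frac{c_1}2 .$$
Therefore $\delta\ge c_1/4$. ∎

**Proof of Lemma 3.4.** The function $\zeta\Theta$ is tame and does not depend on $N$. Also, $E_r-\frac12\|\cdot\|^2$ is constant outside a ball. This gives (i) for any fixed $N$.

Put $\tau=N\lambda$ if $m\ge0$, and $\tau=-N\lambda$ if $m<0$. Outside $U$ take $\tau=0$. Let $a=6a_0\zeta\,\partial_\tau\Theta(\tau,\xi,y)$, so that $|a|\le C$. Differentiating $H$ gives
$$\|\nabla_w\phi_0-V_a(w)\|\le C/N,\qquad\|\nabla_{(\xi,y)}H\|\le C/N.\tag{A.4}$$
Fix $N$ so large that both bounds are at most $c_0/4$, and that the $O(1/N)$ coefficients in the proof of (iii) are at most $1$ in absolute value.

(ii) Suppose that $w,\beta\xi\notin Z$ and $\|\nabla\phi_0\|\le c_0/4$. We show that $\|\nabla\phi_0\|\ge c/N$, which suffices.

By (3.3) and (A.4), $\|y\|<D+1$ and $\|\xi\|<D+2$. Hence $\zeta=1$ near $(\xi,y)$.

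Next, (A.4) gives $\|V_a(w)\|\le c_0/2$. We have $\|V_{a_0}(w)\|\ge c_0$ and $\|V_a-V_{a_0}\|\le C|m|$, so $|m|\ge c$. Lemma 3.2(i) also forces $a<a_0$, that is,
$$\partial_\tau\Theta(\tau,\xi,y)<\tfrac16 .$$
Reduce $\tau$ modulo $3$ to $[0,3]$. By (3.2) and Lemma 3.3, $\tau\notin[1,2]$.

If $\tau<1$, then $\sigma'(\tau)G_1>\frac16$. Both factors are bounded above, so both are at least $c$. It follows that $\sigma(\tau)\ge c$ and $\|y-\alpha(\beta\xi)\|\ge c$. In this range of $\tau$,
$$-\nabla_y\phi_0=\nabla E_D(y)+\frac{192a_0}{Nc_1^2}\,|m|\,\sigma(\tau)\,\big(y-\alpha(\beta\xi)\big).$$
The first term is a nonnegative multiple of $y$, and it vanishes unless $\|y\|>D\ge\|\alpha(\beta\xi)\|$. So the two terms have nonnegative inner product, and $\|\nabla_y\phi_0\|\ge c/N$.

If $\tau>2$, the same argument gives $1-\sigma(\tau-2)\ge c$ and $\|\xi-\beta y\|\ge c$. In this range,
$$\nabla_\xi\phi_0=\nabla E_{D+1}(\xi)+\frac{192a_0}{Nc_1^2}\,|m|\,\big(1-\sigma(\tau-2)\big)(\xi-\beta y).$$
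Since $\|\beta y\|\le\|y\|<D+1$, these two terms also have nonnegative inner product. Hence $\|\nabla_\xi\phi_0\|\ge c/N$.

(iii) Outside $U$ we have $\nabla_w\phi_0=w$. On $U$, the gradients of $\chi k$, $s_1$, $s_2$ and $\lambda$ are combinations of $w-\Gamma(\lambda)$ and $\Gamma'(\lambda)$ with bounded coefficients. So, outside at most five coordinates, $\nabla_w\phi_0$ equals $(\varkappa+O(1/N))w$. This coefficient is nonnegative because $\varkappa\ge1$.

If $\|\xi\|\ge D+3$ or $\|y\|\ge D+3$, then $\nabla H=0$. The other two blocks of $B_0$ are then multiples of $\xi$ and $y$ with coefficients in $[0,1]$.

Otherwise, discard in both blocks every index $i$ for which $|\xi_i|>\theta$, $|y_i|>\theta$ or $\alpha(\beta\xi)_i\ne0$. There are at most $2(D+3)^2/\theta^2+5$ such indices. At each remaining index,
$$\partial_{\xi_i}G_1=\partial_{y_i}G_2=0,\qquad \partial_{\xi_i}G_2=32c_1^{-2}\xi_i,\qquad\partial_{y_i}G_1=32c_1^{-2}y_i .$$
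In $\Theta$, the coefficient of $G_1$ is nonpositive and that of $G_2$ is nonnegative. These terms therefore make bounded nonnegative contributions to $\kappa_i$, as do $E_{D+1}$ and $E_D$. Differentiating $\zeta$ contributes $O(1/N)$, and only in a block whose norm is at least $D+2$. In such a block, $E_{D+1}$ or $E_D$ contributes $1$. Hence $0\le\kappa_i\le C$. ∎

**Proof of Theorem 3.1.** Identify $\ell_2\times\ell_2$ and $\ell_2$ with closed subspaces of $\mathcal X$ and $\mathcal Y$. Let $\psi_0$ be the function $\phi_0-Q$ of setting (I), composed with the orthogonal projections onto these subspaces. By Lemma 3.4, $\psi_0$ is tame and $\|\nabla(Q+\psi_0)\|\ge\varepsilon_0$ everywhere.

For $r\ge2$ put $\psi_1(u)=\sigma(r-\|u\|)\psi_0(u)$. Then $\|\nabla\psi_1\|\le C_1$, where $C_1$ does not depend on $r$. Take $r=C_1+2$. For $\|u\|<r-1$ nothing has changed. For $\|u\|\ge r-1$,
$$\|\nabla(Q+\psi_1)(u)\|\ge\|u\|-C_1\ge1 .$$
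The function $\psi(u)=r^{-2}\psi_1(ru)$ has the required properties. ∎

The same cutoff and scaling apply in setting (II). They give a function $\psi$ on $\mathbb R^{2d}\times\mathbb R^d$ with the same upper bounds and
$$\|\nabla(Q+\psi)(u)\|\ge c_*\quad\text{whenever }ru=(w,\xi,y)\text{ with }w,\xi\notin Z.\tag{A.5}$$

**Proof of Theorem 4.1.** On $\operatorname{dom}f\times\operatorname{dom}g$, let
$$\Phi_k(x,y)=\Phi(x,y)+L\|x-x_k\|^2-L\|\Pi y-y_k\|^2 .$$
This function is convex-concave, and $r_k$ is its saddle point. Put
$$\Psi_k=\Phi_k(r_k),\qquad p=\Pi\tilde y_k-y_k,\qquad q=\Pi(\tilde y_{k+1}-\tilde y_k).$$
The saddle point property and the concavity of $\Phi_k(\tilde x_k,\cdot)+\frac L2\|\Pi\cdot\|^2$ give
$$\Psi_{k+1}\le\Phi_{k+1}(\tilde x_k,\tilde y_{k+1}),\qquad \Psi_k\ge\Phi_k(\tilde x_k,\tilde y_{k+1})+\tfrac L2\|q\|^2 .$$
Since $x_{k+1}=\tilde x_k$ and $y_{k+1}=y_k-p$,
$$\begin{aligned}\Psi_{k+1}-\Psi_k&\le-L\|\tilde x_k-x_k\|^2+L\|p+q\|^2-L\|2p+q\|^2-\tfrac L2\|q\|^2\\&=-L\|\tilde x_k-x_k\|^2-L\|p\|^2-\tfrac L2\|2p+q\|^2 .\end{aligned}$$
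As $M(u_k-r_k)=2L(x_k-\tilde x_k,-p)\in Pr_k$, we obtain
$$\Psi_{k+1}\le\Psi_k-\operatorname{res}(r_k)^2/(4L).\tag{A.6}$$

Let $\operatorname{dom}g$ lie in the ball of radius $D_g$ about $0$. Each $\tilde y_k$ depends continuously on $y_0$. Hence
$$y_0\mapsto\sum_{k\ge0}2^{-k-1}\Pi\tilde y_k$$
is a continuous self-map of the closed ball of radius $D_g$ in $\operatorname{ran}\Pi$. By Brouwer's theorem it has a fixed point. For this $y_0$, induction gives $y_k=\sum_{j\ge0}2^{-j-1}\Pi\tilde y_{k+j}$, so $\|y_k\|\le D_g$ for all $k$.

For any fixed $\bar y\in\operatorname{dom}g$, it follows that
$$\Psi_k\ge\Phi_k(\tilde x_k,\bar y)\ge\inf_x\Phi(x,\bar y)-4LD_g^2 .$$
The infimum is finite, because $f$ has a continuous affine minorant and a bounded domain. Summing (A.6) completes the proof. ∎

**Proof of Theorem 5.1.** *(ii) implies (i).* Exchanging the players and replacing $\phi$ by $-\phi$ preserves the residual. We may therefore assume that $g$ has compact sublevel sets.

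Let $L_\phi>0$ be a Lipschitz constant of $\nabla\phi$, and let $0<\varepsilon\le1$. For any finite-rank $\Pi$, the coupling $\phi-L_\phi\|(I-\Pi)y\|^2$ satisfies Assumption 4.1 with $L=2L_\phi$. By Theorem 4.1 it has an $\varepsilon$-stationary point $(x,y)$.

Since the domains are bounded, $\partial g(y)$ contains a vector whose norm is bounded independently of $\Pi$. The subgradient inequality then places $y$ in a sublevel set of $g$ that does not depend on $\Pi$. Choose $\Pi$ so that $\|(I-\Pi)y\|\le\varepsilon$ on this compact set. The residual of $(x,y)$ for the original coupling is at most $(1+2L_\phi)\varepsilon$.

*(i) implies (ii).* Suppose that $X$ and $Y$ are noncompact sublevel sets of $f$ and $g$. They are bounded, closed and convex. We use $\phi_0$ from setting (I).

*Step 1: a lower bound in coordinates.* By Lemma 3.4(i), $\|B_0p-p\|\le C_2$ for all $p$, with an absolute $C_2$. Put $\Lambda=\sqrt{C_0}\,(C_2+2)$. We claim that
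$$\langle B_0p,p\rangle+\Lambda\|B_0p\|_\infty\ge c_2\qquad\text{for all }p,\tag{A.7}$$
with an absolute $c_2>0$.

If $\|p\|\ge C_2+1$, the first term is at least $1$. Otherwise write $B_0p=b'+b''$, where $b'$ is the part supported on the set $J$ of Lemma 3.4(iii). Then
$$\langle b'',p\rangle\ge\|b''\|^2/C_0,\qquad \langle b',p\rangle\ge-(C_2+1)\|b'\|,\qquad \Lambda\|B_0p\|_\infty\ge(C_2+2)\|b'\| .$$
So the left side of (A.7) is at least $\|b'\|+\|b''\|^2/C_0$. The claim follows from $\|B_0p\|\ge\varepsilon_0$.

*Step 2: coordinates on $X$ and $Y$.* Since $X$ is bounded, closed and noncompact, it contains a sequence $\bar x+z_i$ with $z_i\rightharpoonup0$ and $\|z_i\|\ge\delta>0$. After passing to a subsequence, $|\langle z_i,z_j\rangle|\le\delta^22^{-i-j-1}$ for $i\ne j$.

Let $(e_i)_{i\ge1}$ be the basis of $\ell_2$. The map $W:e_i\mapsto z_i$ is bounded, and $W^*W\succeq\frac{\delta^2}2I$. Thus $(W^*W)^{-1}W^*$ sends $z_i$ to $e_i$. Compose it with the bounded map
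$$e_{2i-1}\mapsto\Lambda e_i,\qquad e_{2i}\mapsto-\Lambda e_i .$$
After translating by $\bar x$, we obtain a continuous affine map $A_X:\mathcal X\to\ell_2$ such that $A_X(X)$ contains every $\pm\Lambda e_i$. By convexity it also contains $0$.

Construct $A_Y$ in the same way. Relabel the target of $A_X$ as $\ell_2\times\ell_2$, and put $A=(A_X,A_Y)$. Then $A(X\times Y)$ contains $\pm\Lambda$ times every coordinate vector.

*Step 3: the counterexample.* Let $\phi=t\,\phi_0\circ A$ with $t>0$. By the chain rule and (A.7), every $u$ satisfies
$$\sup_{u'\in X\times Y}\langle Bu,u-u'\rangle=t\sup_{u'\in X\times Y}\langle B_0(Au),Au-Au'\rangle\ge tc_2 .$$
Let $l(u)=f(x)+g(y)$ and $\Delta=\sup_{X\times Y}l-\inf l<\infty$. For $v\in Pu$ and $u'\in X\times Y$, convexity of $l$ gives
$$\|v\|\operatorname{diam}(\operatorname{dom}l)\ge\langle v,u-u'\rangle\ge\langle Bu,u-u'\rangle-\Delta .$$
With $t=(\Delta+1)/c_2$, we get $\operatorname{res}(u)\ge1/\operatorname{diam}(\operatorname{dom}l)$ for every $u$. The regularity of $\phi$ follows from Lemma 3.4(i). ∎

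**Proof of Theorem 5.2.** *Upper bounds.* Let $\gamma>\gamma'>\|S\|_{\rm ess}$, and let $\Pi$ be the spectral projection of $S$ on $(\gamma',\infty)$. It has finite rank, and $S\preceq\gamma'I+\|S\|\Pi$. For $\phi\in\mathcal F(S)$, the coupling $\phi-\frac\gamma2\|y\|^2$ therefore satisfies Assumption 4.1 with a large $L$. On the unit balls, its residual differs from that of $\phi$ by at most $\gamma$.

Theorem 4.1 gives $\inf\operatorname{res}\le\gamma$, which proves the upper bound in (i). Exchanging the players gives the upper bound in (ii).

*Lower bound in (i).* There is nothing to prove if $\|S\|_{\rm ess}=0$. Let $0<\gamma<\|S\|_{\rm ess}$. Choose a separable infinite-dimensional closed subspace $\mathcal Y_1$ of the spectral subspace for $(\gamma,\infty)$. Write $y=y_1+y_2$ with $y_1\in\mathcal Y_1$ and $y_2\perp\mathcal Y_1$. Then $\langle Sy,y\rangle\ge\gamma\|y_1\|^2$.

Identify $\mathcal X$ with $\mathcal Z\times\mathcal Y_1\times\mathcal Y_1$, where $\mathcal Z$ is infinite-dimensional. Let $\psi$ be given by Theorem 3.1 on $\mathcal Z\times\mathcal Y_1$.

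Fix $0<\delta<\frac1{10}$ and set
$$\eta=\frac{\delta^2}{C_*},\qquad \iota=\frac{c_*\eta}{\delta},\qquad \kappa=\frac{4\delta^2}{\iota}=\frac{4C_*\delta}{c_*},\qquad t_0=\delta(1-5\delta).$$
Choose a smooth $h:[0,\infty)\to[-(1-4\delta),\infty)$ with
$$h(t)=-t/\delta\ \text{ on }[0,t_0],\qquad h\le-(1-5\delta)\ \text{ on }[t_0,3],\qquad h(t)=t\ \text{ for }t\ge4 .$$
For $\hat x=(z,b,q)$ define
$$\begin{aligned}\varphi(\hat x,y)={}&\int_0^{\|b\|}h(t)\,dt+\frac{\|z\|^2}{2\delta}+\frac{\eta^2}{\delta}\,\psi\Big(\frac z\eta,\frac{b+\delta q}\eta\Big)\\&-\langle b,y_1\rangle+\frac\kappa2\|y_1-q\|^2+\frac12\|y_1\|^2-\frac{\|y_2\|^2}{2\delta}.\end{aligned}$$
This function is smooth, has a Lipschitz gradient, and has the bilinear structure of (5.1).

For $\|y\|\le1$, the gradient $\nabla_{\hat x}\varphi$ differs from $(z/\delta,b,\kappa q)$ by a bounded vector. We can therefore choose $\Lambda\ge\max\{\delta^{-2},2/\iota\}$, depending only on $\delta$, such that $\langle\nabla_{\hat x}\varphi,\hat x\rangle\ge0$ whenever $\|\hat x\|=\Lambda$ and $\|y\|\le1$.

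We claim that the coupling $\varphi(\Lambda x,y)$ satisfies
$$\operatorname{res}(x,y)\ge1-8\delta\qquad\text{for all }(x,y).\tag{A.8}$$
Suppose that this fails at $(x,y)$, and put $\hat x=\Lambda x$. By the choice of $\Lambda$, a normal vector of the primal ball cannot shorten the primal gradient. Hence
$$\|\nabla_{\hat x}\varphi\|<1/\Lambda\le\min\{\delta^2,\iota/2\}.\tag{A.9}$$
There is also $\mu\ge0$, equal to zero unless $\|y\|=1$, such that
$$\|\mu y-\nabla_y\varphi\|<1-8\delta.\tag{A.10}$$
The $y_2$-component of (A.10) gives $\|y_2\|<\delta$. Thus $\mu>0$ implies $\|y_1\|\ge1-\delta$.

Let $e$ be the gradient in $b$ of the term containing $\psi$. Then $\|e\|\le C_*\eta/\delta=\delta$. Since $\nabla_q\varphi=\kappa(q-y_1)+\delta e$, (A.9) gives
$$\kappa\|q-y_1\|\le2\delta^2\le\delta,\qquad \|q-y_1\|\le\iota/2.\tag{A.11}$$

If $\|b\|\le t_0$, then
$$\nabla_{(z,b)}\varphi=\frac\eta\delta\,\nabla(Q+\psi)\Big(\frac z\eta,\frac{b+\delta q}\eta\Big)+(0,q-y_1).$$
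By Theorem 3.1 and (A.11), this vector has norm at least $\iota/2$, contrary to (A.9). So $\|b\|>t_0$.

Put $\hat b=b/\|b\|$. The $b$-component of (A.9) gives
$$\|y_1-h(\|b\|)\hat b\|\le2\delta.\tag{A.12}$$
If $\mu>0$, then $|h(\|b\|)|\ge1-3\delta$. Since $h\ge-(1-4\delta)$, this forces $h(\|b\|)\ge1-3\delta$, and so $\langle y_1,\hat b\rangle>0$. Thus $\mu\langle y_1,\hat b\rangle\ge0$ in all cases.

We have $\nabla_{y_1}\varphi=y_1-b+\kappa(y_1-q)$. By (A.11),
$$\langle\mu y-\nabla_y\varphi,\hat b\rangle\ge\|b\|-\langle y_1,\hat b\rangle-\delta .$$
If $\|b\|\le3$, then (A.12) gives $\langle y_1,\hat b\rangle\le-(1-7\delta)$, so the right side is at least $1-8\delta$. If $\|b\|>3$, it is at least $2-\delta$. Both cases contradict (A.10), which proves (A.8).

Finally, let
$$\phi(x,y)=\frac\gamma{1+\kappa}\,\varphi(\Lambda x,y).\tag{A.13}$$
Its constant Hessian $S_0$ in $y$ satisfies $\langle S_0y,y\rangle\le\gamma\|y_1\|^2\le\langle Sy,y\rangle$, so $\phi\in\mathcal F(S)$. Normal cones are invariant under positive scaling, so its residual is everywhere at least $\gamma(1-8\delta)/(1+\kappa)$. Let $\delta\downarrow0$ and $\gamma\uparrow\|S\|_{\rm ess}$.

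*Lower bound in (ii).* Let $0<\gamma<\bar\gamma$. Choose $\mathcal Y_1$ as above, and choose $\mathcal X_1$ in the same way for $S'$. With $\psi$ on $\mathcal X_1\times\mathcal Y_1$, put
$$\varphi=Q(x,y)+\tfrac14\psi(2x_1,2y_1).$$
Then $(\gamma/C_*)\varphi$ satisfies both convexity conditions.

If $\|x\|<1$ and $\|y\|<1$, the residual for $\varphi$ is $\|\nabla\varphi\|\ge c_*/2$. If $\|x\|=1$, then either $\|x_1\|\ge\frac12$ and $\nabla_x\varphi=x$, or $\|x_2\|\ge\frac12$ and $\nabla_{x_2}\varphi=x_2$. In both cases $\|\nabla_x\varphi+\mu x\|\ge\frac12$ for all $\mu\ge0$. The case $\|y\|=1$ is symmetric. So the residual for $(\gamma/C_*)\varphi$ is everywhere at least $\gamma c_*/(2C_*)$. ∎

**Proof of Theorem 5.3.** (i) Let $\mu=(\varepsilon-\gamma)/3$. If $\mu>L$, the origin is $\varepsilon$-stationary, so assume $\mu\le L$.

Run an inexact version of Algorithm 1, with $\Pi=0$ and $x_0=0$, on $\tilde\phi=\phi-\frac{\gamma+\mu}2\|y\|^2$. Denote the corresponding operator by $\tilde P$. Each resolvent problem is $\mu$-strongly monotone, with a $5L$-Lipschitz single-valued part. The projected gradient iteration with step $\mu/(25L^2)$ is a contraction for it. In a number of steps polynomial in $1+L/\mu$, it gives a feasible $r'=(x',y')$ with
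$$\operatorname{dist}\big(Mu_k,(M+\tilde P)r'\big)\le\frac{\mu^2}{8L},\qquad\text{and hence}\qquad\|r'-r_k\|\le\frac\mu{8L}.$$

If $2L\|x'-x_k\|\le\mu$, stop. The residual of $r'$ for $\phi$ is then at most $\mu/8+\mu+(\gamma+\mu)\le\varepsilon$.

Otherwise set $x_{k+1}=x'$. Then $\|\tilde x_k-x_k\|\ge3\mu/(8L)$. The saddle point inequalities in the proof of Theorem 4.1 give
$$\Psi_{k+1}\le\Psi_k-L\|\tilde x_k-x_k\|^2+L\|\tilde x_k-x'\|^2\le\Psi_k-\frac{\mu^2}{8L}.$$
The difference $\Psi_0-\Psi_k$ is at most the oscillation of $\tilde\phi$ on the unit balls, which is $O(L)$. So there are $O(L^2/\mu^2)$ outer steps.

(ii) We hide the curve with random directions, by the standard method used for example in [20].

*The instances.* Choose $\delta$ so that $\gamma(1-8\delta)/(1+\kappa)>\varepsilon$. For vectors satisfying (3.1), let $\phi^{[T]}$ be the coupling (A.13) with $\mathcal Z=\mathbb R^{2d}$, $\mathcal Y_1=\mathcal Y=\mathbb R^d$, and $\psi$ from setting (II). It has the form (5.1) and belongs to $\mathcal G(\gamma,L)$, where $L$ depends only on $\varepsilon$ and $\gamma$.

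To a point $(x,y)$ with $\Lambda x=(z,b,q)$, associate the two *probes* $(w,\xi)=rz/\eta$, where $r$ is the constant in (A.5). The proof of (A.8) uses the lower bound on $\nabla(Q+\psi)$ only at the point corresponding to $(x,y)$. So, by (A.5), every $\varepsilon$-stationary point has a probe in $Z$.

*Locality.* For an integer $1\le T'\le T$, the coupling $\phi^{[T']}$ depends only on $v_*$ and the $v_j$ with $j\le T'+3$. Suppose that both probes of a point are at distance greater than $\rho$ from $\Gamma([T',T+2])$. Then $\lambda<T'$ at all points of $U$ near these probes. The two constructions therefore give the same $F$, $H$ and $\alpha$ there, and $\phi^{[T']}=\phi^{[T]}$ near the point.

On the other hand, suppose that a probe $p$ is within $\rho$ of $\Gamma([T',T+2])$. Then $\|p\|<4$, and (A.1) gives
$$\langle p,v_j\rangle>\tfrac12>\tfrac1{10}\|p\|\qquad\text{for some }j\ge T'.\tag{A.14}$$

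*The random curve.* Suppose that the algorithm makes $n_q$ queries, and regard its output as query number $n_q+1$. Put $T=4(n_q+1)$. Fix $v_*$, and fix eight mutually orthogonal subspaces of $v_*^\perp$, each of dimension $d'=\lfloor(d-1)/8\rfloor$. Draw the $v_j$ independently, with $v_j$ uniform on $\{\pm1/\sqrt{d'}\}^{d'}$ in subspace number $j\bmod8$. By Hoeffding's inequality, every fixed $p$ satisfies
$$\mathbb P\big(|\langle p,v_j\rangle|>\|p\|/10\big)\le\pi_0:=2e^{-d'/200}.$$

Consider an auxiliary run in which query $i$ is answered using $\phi^{[4i]}$. Give a fixed default answer if the vectors needed for $\phi^{[4i]}$ violate (3.1). In this run, query $i$ depends only on the random seed and the $v_j$ with $j\le4i-1$. Its probes are thus independent of all $v_j$ with $j\ge4i$.

Call the outcome *bad* if (3.1) fails, or if a probe of some query $i$ satisfies (A.14) with $T'=4i$. A union bound gives
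$$\mathbb P(\text{bad})\le\Big[\tfrac12(T+5)^2+2(n_q+1)(T+5)\Big]\pi_0\le(T+5)^2\pi_0 .$$
If the outcome is not bad, locality and induction on $i$ show that the auxiliary run coincides with the run on $\phi^{[T]}$. The output then has no probe in $Z$, so the algorithm fails.

Suppose that $(T+5)^2\pi_0<\frac13$. Then the probability that (3.1) holds and the algorithm succeeds is less than $\frac13$. By the assumed guarantee, that probability is at least $\frac23\cdot\frac23>\frac13$. This contradiction shows that
$$(4n_q+9)^2\ge\tfrac16e^{d'/200}.$$
Hence $n_q\ge e^{cd}$ for $d\ge d_0$. ∎
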